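# Minimax estimation in $L_1$ of a regression function which is a maximum of simple functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with values in $[0,1]$ is estimated by combining functions from a base class through maxima rather than sums. Given a discretization of the base class with $M$ elements, the estimate is computed in time almost linear in $nM$. Its expected $L_1$ error satisfies an oracle inequality which holds for every design and needs only a known bound on the conditional variance. For Gaussian noise a matching lower bound is proven. Consequently one and the same estimate is minimax in $L_1$, up to a factor $O(\log(nMN))$ and an additive term $O(1/n)$, for every design and every class of maxima of base functions which is closed under lowering of the individual terms. Here $N$ is the number of terms needed to approximate the members of the class within $1/n$, and $N\le n$ for fixed design. The class need not be convex. In particular, maxima of $N$ minima of $r$ linear functions on $\mathbb R^d$ are estimated with $L_1$ error $O((Nrd\log(n)/n)^{1/2})$ in time $n^{O(rd)}$, whatever the value of $N$.

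*Key words and phrases:* regression, $L_1$ error, maxima of minima of linear functions, max-plus algebra, multiplicative weights, minimax risk.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge4$, be independent observations with values in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Throughout the paper we assume

$$m(x)=\mathbf E\{Y_t\mid X_t=x\}\in[0,1],\qquad \mathbf{Var}\{Y_t\mid X_t\}\le\sigma^2 \tag{1}$$

for some known $\sigma>0$. In *random design* the $X_t$ have a common distribution $\mu$, which is unknown and arbitrary. In *fixed design* they are arbitrary distinct points, and $\mu$ is the uniform distribution on these points. An estimate $m_n$ of the regression function $m$ is judged by its expected $L_1$ error

$$\mathbf E\int|m_n-m|\,d\mu .$$

Bagirov, Clausen and Kohler (2009) estimated $m$ by least squares over maxima of minima of linear functions. This gives good rates of convergence, but it requires the global solution of a nonconvex problem whose dimension grows with the number of linear functions. Bagirov, Clausen and Kohler (2010) therefore fitted only small maxima of minima and added them up by $L_2$-boosting, following Barron et al. (2008). The resulting bound on the squared $L_2$ error is never smaller than $n^{-1/2}$, and it depends on the size of the coefficients in an additive expansion of $m$. This raises the question whether an estimate which only ever handles small pieces can be as accurate as the best estimate of one large maximum.

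The question is not specific to piecewise linear functions. Convex, quasiconvex, monotone and Lipschitz functions are all suprema of very simple functions. Computable estimates have so far been analyzed for such classes one at a time, mostly in $L_2$. For convex regression with $d\ge5$, least squares is suboptimal (Kur, Gao, Guntuboyina and Sen (2024)). Kur and Putterman (2022) gave a nearly minimax polynomial-time estimate for a known design density which is bounded above and away from zero. For maxima of $N$ linear functions, Ghosh et al. (2019) need distributional assumptions on the design, and the running time of the distribution-free method of Goel et al. (2017) is more than exponential in $N$. Monotone regression on graphs is treated by Deng and Zhang (2020). The fitting of maxima as an optimization problem is studied by Hook (2017) and Tsilivis, Tsiamis and Maragos (2020). For general convex classes Neykov (2023) characterized the minimax risk in squared error, and Baraud and Maillard (2025) proved oracle inequalities for the $L_1$ error. Neither result provides an efficient algorithm for general classes.

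In this paper we show that for the $L_1$ error the question has a positive answer for all these classes at once. We define a penalized approximation error $V_m$, which measures how well $m$ is approximated from below by maxima of base functions. An explicit estimate has expected $L_1$ error at most of order $V_m$ for every design. For Gaussian noise no estimate can beat $V_m$ by more than a logarithmic factor uniformly over nearby functions, even if it is told the design and which base functions occur. So for classes of maxima which are closed under lowering of their terms, we obtain the minimax risk up to logarithmic factors, together with an estimate which attains it without knowing the class or the design. To our knowledge no result of this kind was known for nonconvex classes.

The algorithm is a real-valued relative of Winnow (Littlestone (1988)). A base function is updated only where it is relevant, as for the specialists of Freund et al. (1997). The prediction is a weighted quantile, similar to the weighted median in Freund and Schapire (1997), and the quadratic update factor is that of Catoni (2012). The lower bound uses the lemma of Assouad (1983). Its hypercube is not constructed by hand, but is read off from the optimality conditions for $V_m$.

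Two limitations should be noted. All optimality statements concern the $L_1$ error. Our bounds also hold for the squared $L_2$ error, because all functions take values in $[0,1]$, but we do not claim that they are optimal there. Furthermore, the algorithm runs through a discretization of the base class, so it is polynomial only if this discretization has polynomial size.

Section 2 contains the algorithm and the general results. In Section 3 they are applied to maxima of minima of linear functions, and in Section 4 to further classes. The proofs are given in Section 5.

## 2 A general algorithm for maxima

We write $z_+=\max\{z,0\}$ and $v=1+\sigma^2$. A maximum over an empty set is zero. Unless stated otherwise, $c_1,c_2,\dots$ depend only on $\sigma$.

Let $\mathcal G$ be a set of at most $M$ functions $g:\mathcal X\to[0,1]$. Put

$$D=\{2^{-i}:i=0,1,\dots,\lceil\log_2n\rceil\},\qquad\mathcal E=\mathcal G\times D .$$

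With $e=(g,\delta)\in\mathcal E$ we associate a lowered function, a step size and an initial weight,

$$h_e=(g-\delta)_+,\qquad\eta_e=\frac{\delta}{3v},\qquad w_{e,1}=\frac1{|\mathcal E|}. \tag{2}$$

Given the weights $w_{e,t}$ and a level $u\in(0,1]$, define

$$q_t(x,u)=\max\Big\{s>0:\sum_{e:\,h_e(x)\ge s}\eta_ew_{e,t}\ge u\Big\}. \tag{3}$$

This is the maximum of the values $h_e(x)$ after mass $u$ has been removed from the top.

Step $t=1,\dots,n$ uses a level $u_t$. Let $q=q_t(X_t,u_t)$. Set $p_{e,t}=1$ if $h_e(X_t)>q$. If $q>0$, give all $e$ with $h_e(X_t)=q$ the common value $p_{e,t}\in(0,1]$ for which $\sum_ep_{e,t}\eta_ew_{e,t}=u_t$. All other $p_{e,t}$ are zero. With $z_{e,t}=\eta_e(Y_t-q)$, put

$$B_{e,t}=\Big(1+z_{e,t}+\frac{z_{e,t}^2}2\Big)e^{-v\eta_e^2},\qquad w_{e,t+1}=w_{e,t}\,(1-p_{e,t}+p_{e,t}B_{e,t}). \tag{4}$$

For our main estimate we take $u_t=1$ for all $t$ and set

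$$m_n(x)=\frac1n\sum_{t=1}^nq_t(x,1)\quad\text{(random design)},\qquad m_n(X_t)=q_t(X_t,1)\quad\text{(fixed design)}. \tag{5}$$

Running the algorithm, or evaluating $m_n$ at a new point, takes $O(nM\log^2(nM))$ arithmetic operations and at most $nM$ evaluations of functions in $\mathcal G$.

**Theorem 1** *Assume (1), define $m_n$ by (2)–(5), and put $L=\log((n+1)|\mathcal E|)$. Then for every $N\ge0$, all $g_1,\dots,g_N\in\mathcal G$ and all $\delta_1,\dots,\delta_N\in(0,1]$,*

$$\mathbf E\int|m_n-m|\,d\mu\le\frac1n+2\int\Big(m-\max_j(g_j-\delta_j)_+\Big)_+d\mu+\sum_{j=1}^N\Big(\frac{24vL}{n\delta_j}+4\int(g_j-m)_+\,d\mu\Big).$$

For an infinite base class we discretize first.

**Definition 1** *A class $\mathcal A$ of functions $a:\mathcal X\to[0,1]$ has size at most $M$ if one of the following conditions holds.*

*(i) There is a subset of $\mathcal A$ with at most $M$ elements which approximates every $a\in\mathcal A$ within $1/n$ in the supremum norm.*

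*(ii) For all $x_1,\dots,x_n\in\mathcal X$ the vector $(\lfloor na(x_1)\rfloor,\dots,\lfloor na(x_n)\rfloor)$ takes at most $M$ values as $a$ ranges over $\mathcal A$.*

In case (i) we let $\mathcal G$ be this subset. In case (ii) with fixed design, $\mathcal G$ contains one member of $\mathcal A$ for each vector which occurs on the design points. In case (ii) with random design we split the sample. The set $\mathcal G$ is chosen in the same way on $X_1,\dots,X_{\lfloor n/2\rfloor}$, and the algorithm is run on the remaining observations. In this last case we assume the usual measurability conditions of Vapnik–Chervonenkis theory. We call the result *the estimate based on $\mathcal A$*.

The quantity which governs its error is

$$V_m(\tau)=\inf\Big\{\int\Big(m-\max_{j\le N}(a_j-\delta_j)_+\Big)d\mu+\tau\sum_{j=1}^N\frac1{\delta_j}\Big\}, \tag{6}$$

where the infimum is over $N\ge0$, $\delta_j>0$ and $a_j\in\mathcal A$ with $a_j\le m$. The function $V_m$ is nondecreasing and concave, and it is constant for $\tau\ge1$. If $m=\max_{j\le N}a_j$ with $a_j\in\mathcal A$, the choice $\delta_j=\sqrt{N\tau}$ gives

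$$V_m(\tau)\le2\sqrt{N\tau}. \tag{7}$$

**Corollary 1** *Assume (1), and let $\mathcal A$ have size at most $M$. Then the estimate based on $\mathcal A$ satisfies*

$$\mathbf E\int|m_n-m|\,d\mu\le c_1\Big(V_m\Big(\frac{\log(nM)}n\Big)+\frac1n\Big).$$

Next we show that this bound is nearly optimal. For a class $\mathcal K$ of regression functions let

$$R_n(\mathcal K)=\inf_{\hat m}\sup_{m\in\mathcal K}\mathbf E\int|\hat m-m|\,d\mu$$

be the minimax risk in the model $Y_t=m(X_t)+\sigma\epsilon_t$, where the $\epsilon_t$ are independent standard normal variables, independent of the design. The estimate $\hat m$ may depend on $\mu$, $\sigma$ and $\mathcal K$.

For a finite family $\mathbf a=(a_1,\dots,a_N)$ of functions with values in $[0,1]$ and for $\delta\in[0,\infty]^N$, put

$$f_\delta=\max_j(a_j-\delta_j)_+,\qquad f=\max_ja_j,\qquad\mathcal K(\mathbf a)=\{f_\delta:\delta\in[0,\infty]^N\}.$$

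Thus $\mathcal K(\mathbf a)$ is obtained from $f$ by lowering its terms. Let

$$V_{\mathbf a}(\tau)=\min_{\delta\in(0,\infty]^N}\Big\{\int(f-f_\delta)\,d\mu+\tau\sum_{j=1}^N\frac1{\delta_j}\Big\},\qquad\mathcal K(\mathbf a,\tau)=\Big\{g\in\mathcal K(\mathbf a):\int(f-g)\,d\mu\le2V_{\mathbf a}(\tau)\Big\}. \tag{8}$$

**Theorem 2** *For every design, every family $\mathbf a$ with $N\ge1$ members and every $\tau\in(0,1]$,*

$$V_{\mathbf a}(\tau)\le\frac1n+16\Big(\lceil\log_2(4n^2N)\rceil+\frac{5\sqrt{n\tau}}\sigma\Big)R_n\big(\mathcal K(\mathbf a,\tau)\big).$$

If the $a_j$ belong to $\mathcal A$, then $V_f\le V_{\mathbf a}$. So the error of our estimate at the single function $f$ is within a logarithmic factor of the minimax risk in a small neighbourhood of $f$ in which only the heights of the terms are unknown.

**Definition 2** *A class $\mathcal K$ of functions with values in $[0,1]$ is admissible for $\mathcal A$ and $\mu$ if for every $m\in\mathcal K$ and every $\varepsilon>0$ there are $a_1,\dots,a_N\in\mathcal A$ with*

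$$a_j\le m\ \ (j=1,\dots,N),\qquad\int\big(m-\max_ja_j\big)\,d\mu\le\varepsilon,\qquad\mathcal K(\mathbf a)\subseteq\mathcal K .$$

*By $N_n(\mathcal K)\in\{1,2,\dots,\infty\}$ we denote the smallest number of terms which suffices for $\varepsilon=1/n$ and all $m\in\mathcal K$.*

For fixed design $N_n(\mathcal K)\le n$, because one term per design point is enough. The following theorem is our main result.

**Theorem 3** *Let $\mathcal A$ have size at most $M$, and let $m_n$ be the estimate based on $\mathcal A$. Assume that the noise is Gaussian with variance $\sigma^2$, and let $\mathcal K$ be admissible for $\mathcal A$ and $\mu$.*

*(a) If $N=N_n(\mathcal K)$ is finite, then for fixed or random design*

$$\sup_{m\in\mathcal K}\mathbf E\int|m_n-m|\,d\mu\le c_2\Big(\sqrt{\log(nM)}+\log(nN)\Big)R_n(\mathcal K)+\frac{c_2}n .$$

*(b) If the design is random and $R_k(\mathcal K)\le Ak^{-\alpha}$ for some $A,\alpha>0$ and all sample sizes $k\ge1$, then, with no condition on $N_n(\mathcal K)$,*

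$$\sup_{m\in\mathcal K}\mathbf E\int|m_n-m|\,d\mu\le\frac{c_3A}{2^\alpha-1}\Big(\frac{\log(nM)}n\Big)^\alpha+\frac{c_3}n .$$

**Remark 1** No estimate which is independent of $\mathcal K$ can avoid a factor of order $\sqrt{\log M}$. Let $\mu$ be uniform on $\{-1,1\}^k$, $k\ge3$. For the $M=2^k-1$ nonconstant characters $\chi$ put $a_\chi=b\cdot I_{\{\chi=1\}}$, where $b=\frac\sigma2\sqrt{k/n}\le1$. The sample mean shows that $R_n(\mathcal K(a_\chi))\le\sqrt{v/n}$ for each $\chi$. Any two of the $a_\chi$ have $L_1$ distance $b/2$, and the Kullback–Leibler divergence of the corresponding samples is $k/16$. By Fano's inequality every estimate has risk at least $b/8$ at one of them.

The estimate (5) is in general not a maximum of base functions. For random design this can be repaired. Run the algorithm with levels $u_1,u_2,\dots$ which are independent and uniform on $D$, and choose $t$ uniformly from $\{1,\dots,n\}$. Select each $e\in\mathcal E$ independently with probability $1-n^{-\eta_ew_{e,t}}$, and let $\tilde m_n$ be the maximum of the selected functions $h_e$. If the sample was split, $n$ stands here for the number of remaining observations.

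**Theorem 4** *Assume (1), let the design be random, and let $\mathcal A$ have size at most $M$. Then $\tilde m_n$ is a finite maximum of functions $(a-\delta)_+$ with $a\in\mathcal A$, and*

$$\mathbf E\int|\tilde m_n-m|\,d\mu\le c_4\log(n)^2\Big(V_m\Big(\frac{\log(nM)}n\Big)+\frac1n\Big).$$

## 3 Fitting of a maximum of minima of linear functions

Let $\mathcal X\subseteq\mathbb R^d$ and

$$\mathcal F_{N,r}=\Big\{x\mapsto\max_{j=1,\dots,N}\min_{l=1,\dots,r}(\alpha_{j,l}\cdot x+\beta_{j,l}):\ \alpha_{j,l}\in\mathbb R^d,\ \beta_{j,l}\in\mathbb R\Big\}.$$

With $T(z)=\max\{0,\min\{z,1\}\}$ we use the base class $\mathcal A_r=\{T\circ f:f\in\mathcal F_{1,r}\}$, which consists of single truncated minima. Put

$$\mathcal K_{N,r}=\{f_+:f\in\mathcal F_{N,r},\ f\le1\text{ on }\mathcal X\}.$$

Neither $\mathcal X$ nor the coefficients need to be bounded.

**Corollary 2** *The estimate based on $\mathcal A_r$ can be computed with $n^{O(rd)}$ arithmetic operations. Under (1) it satisfies, for every design,*

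$$\mathbf E\int|m_n-m|\,d\mu\le c_5\inf_{N\ge1}\ \inf_{f\in\mathcal F_{N,r}}\Big(\|f_+-m\|_\infty+\sqrt{\frac{Nrd\log n}n}\Big). \tag{9}$$

*For Gaussian noise with variance $\sigma^2$, every design and every $N\ge1$,*

$$\sup_{m\in\mathcal K_{N,r}}\mathbf E\int|m_n-m|\,d\mu\le c_5\Big(\sqrt{rd\log n}+\log(nN)\Big)R_n(\mathcal K_{N,r}). \tag{10}$$

Up to logarithmic factors, (9) is the bound which follows for the $L_1$ error from the analysis of least squares over $\mathcal F_{N,r}$ with the best choice of $N$. Least squares optimizes over $Nr(d+1)$ parameters jointly, whereas the running time in Corollary 2 does not depend on $N$. The case $r=1$ is max-affine regression. The estimate $\tilde m_n$ of Theorem 4 is a maximum of minima of $r+1$ linear functions.

## 4 Application to other classes of maxima

The optimality statements in this section refer to Gaussian noise.

**Max-plus linear regression.** Let $\mathcal X=[0,1]^d$, and let $\mathcal K$ consist of the functions

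$$m(x)=\max_{j\le d}\big(x^{(j)}+\theta_j\big)_+\qquad(\theta\in[-1,0]^d)$$

with at most $s\ge1$ components $\theta_j>-1$. The base functions $(x^{(j)}+\theta)_+$, $\theta\in[-1,0]$, form a class of size at most $d(n+1)$, and $N_n(\mathcal K)\le s$. The estimate is computed in time $O(n^2d\log^2(nd))$ without knowledge of $s$. By (7) its $L_1$ risk is $O(\sqrt{s\log(nd)/n})$. By Theorem 3(a) it is minimax for every design, up to a factor $O(\log(nd))$ and an additive term $O(1/n)$.

**Value functions.** Let $\Theta\subseteq[0,1]^k$. Let $c:\mathcal X\times\Theta\to[0,1]$ be known, measurable in $x$, and Lipschitz in $\theta$ with constant one for the maximum norm. Let $\mathcal K$ consist of the functions

$$m(x)=\sup_{\theta\in\Theta}\big(c(x,\theta)+\psi(\theta)\big)_+$$

with arbitrary $\psi:\Theta\to[-1,0]$. These are the positive parts of the $c$-convex functions of optimal transport, and $\mathcal K$ is in general not convex. We use the base functions $(c(\cdot,\theta)+s)_+$, $s\in[-1,0]$, which form a class of size at most $(2n+1)^{k+1}$. Cut $[0,1]^k$ into cubes of side $1/(2n)$, and choose in each cube which meets $\Theta$ a point where $\psi$ is within $1/(2n)$ of its supremum over the cube. This shows $N_n(\mathcal K)\le(2n)^k$, and finer cubes show admissibility. So for every $c$ and every design the estimate is minimax up to a factor $O(k\log n)$ and an additive term $O(1/n)$. No regularity of $c$ in $x$ is needed.

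**Shape constraints.** Let $\mathcal K$ be the class of all lower semicontinuous functions $m:[0,1]^d\to[0,1]$ which are convex, or quasiconvex, or nondecreasing in each variable. As base functions take, respectively,

$$T(\alpha\cdot x+\beta),\qquad s\cdot I_{\{\alpha\cdot x+\beta>0\}},\qquad s\cdot I_{\{x^{(1)}>z^{(1)},\dots,x^{(d)}>z^{(d)}\}}\qquad(s\in[0,1]).$$

Each of these base classes has size $n^{O(d)}$. Every $m\in\mathcal K$ is the supremum of countably many base functions below it, and lowering the terms of a finite maximum preserves the shape. (In the convex case one uses affine minorants of $m$, so the truncation at one is inactive.) Hence $\mathcal K$ is admissible for every $\mu$. Theorem 3(a) applies to every fixed design, and Theorem 3(b) applies to every random design whose minimax risk decays at least polynomially.

By passing to $1-Y$, all results carry over to minima.

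## 5 Proofs

### 5.1 A lemma on the weights

For $g_1,\dots,g_N\in\mathcal G$ and $\delta_1,\dots,\delta_N\in(0,1]$ put

$$\Gamma=\int\Big(m-\max_j(g_j-\delta_j)_+\Big)_+d\mu+\sum_{j=1}^N\Big(\frac{12vL}{n\delta_j}+2\int(g_j-m)_+\,d\mu\Big).$$

**Lemma 1** *Assume (1). Let the levels $u_t\in(0,1]$ be independent of each other and of the data, and put $\Delta_t=m(X_t)-q_t(X_t,u_t)$. Then*

$$\frac1n\sum_{t=1}^n\mathbf E\{u_t\Delta_t\}\ge-\frac1n \tag{11}$$

*and*

$$\frac1n\sum_{t=1}^n\mathbf E(\Delta_t)_+\le\Gamma. \tag{12}$$

**Proof.** Let $\mathbf E_t$ denote conditional expectation given the first $t-1$ steps, $X_t$ and $u_t$.

*In the first step of the proof* we show that, for $e=(g,\delta)$,

$$\mathbf E_tB_{e,t}\le1+\eta_e\Delta_t,\qquad\mathbf E_t\log B_{e,t}\ge\eta_e\Big(\Delta_t-\frac\delta2\Big). \tag{13}$$

Write $\eta=\eta_e$ and $z=z_{e,t}$. Since $|\Delta_t|\le1$, we have $\mathbf E_tz=\eta\Delta_t$ and $\mathbf E_tz^2\le v\eta^2$. Since $\eta\le1/3$,

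$$\mathbf E_t\Big\{1+z+\frac{z^2}2\Big\}\le1+\eta\Delta_t+\frac{v\eta^2}2\le(1+\eta\Delta_t)(1+v\eta^2)\le(1+\eta\Delta_t)e^{v\eta^2}.$$

This is the first inequality. For the second, note that $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$. Therefore

$$\log\Big(1+z+\frac{z^2}2\Big)\ge-\log\Big(1-z+\frac{z^2}2\Big)\ge z-\frac{z^2}2 .$$

Hence $\mathbf E_t\log B_{e,t}\ge\eta\Delta_t-\frac32v\eta^2$, and $\frac32v\eta=\delta/2$.

*In the second step* we prove (11). All weights are positive. Put $W_t=\sum_ew_{e,t}$. By (13),

$$\mathbf E_tW_{t+1}-W_t\le\Delta_t\sum_ep_{e,t}\eta_ew_{e,t}\le u_t\Delta_t .$$

Indeed, if $q_t(X_t,u_t)>0$ the sum equals $u_t$. Otherwise the sum is less than $u_t$, and $\Delta_t=m(X_t)\ge0$. Since $W_1=1$, we get

$$0\le\mathbf EW_{n+1}\le1+\sum_{t=1}^n\mathbf E\{u_t\Delta_t\}\le n+1. \tag{14}$$

*In the third step* we show that, for every $e=(g,\delta)\in\mathcal E$,

$$\sum_{t=1}^n\mathbf E\{p_{e,t}(\Delta_t)_+\}\le\frac{6vL}\delta+2n\int(g-m)_+\,d\mu. \tag{15}$$

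By concavity, $\log(1-p+pB)\ge p\log B$. So (13), Jensen's inequality and (14) give

$$\eta_e\sum_{t=1}^n\mathbf E\Big\{p_{e,t}\Big(\Delta_t-\frac\delta2\Big)\Big\}\le\mathbf E\log\frac{w_{e,n+1}}{w_{e,1}}\le\log\big(|\mathcal E|\,\mathbf EW_{n+1}\big)\le L. \tag{16}$$

Put $\xi_t=(g(X_t)-m(X_t))_+$. If $p_{e,t}>0$, then $g(X_t)-\delta\ge q_t(X_t,u_t)$, and hence $\Delta_t\ge\delta-\xi_t$. In this case

$$(\Delta_t)_+\le\Delta_t+\xi_t\le2\Big(\Delta_t-\frac\delta2\Big)+2\xi_t .$$

For both kinds of design $\sum_t\mathbf E\xi_t=n\int(g-m)_+d\mu$. Thus (15) follows from (16).

*In the last step* we prove (12). If some $\delta_j<1/n$, then $\Gamma\ge1$ and there is nothing to show. Otherwise choose $\delta_j'\in D$ with $\delta_j/2<\delta_j'\le\delta_j$. Put $e_j=(g_j,\delta_j')$ and $h=\max_jh_{e_j}$, so that $h\ge\max_j(g_j-\delta_j)_+$.

If $h(X_t)\le q_t(X_t,u_t)$, then $(\Delta_t)_+\le(m-h)_+(X_t)$. Otherwise $p_{e_j,t}=1$ for some $j$. In both cases

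$$(\Delta_t)_+\le(m-h)_+(X_t)+\sum_{j=1}^Np_{e_j,t}(\Delta_t)_+ .$$

Take expectations, average over $t$, and apply (15). $\square$

### 5.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Here $u_t=1$. We have

$$\mathbf E\int|m_n-m|\,d\mu\le\frac1n\sum_{t=1}^n\mathbf E|\Delta_t| .$$

For fixed design this is an equality. For random design it follows from the triangle inequality, since $X_t$ is independent of the function $q_t(\cdot,1)$. Now $|\Delta_t|=2(\Delta_t)_+-\Delta_t$, so Lemma 1 bounds the right-hand side by $2\Gamma+1/n$. $\square$

For Corollary 1 we use the following result of Blumer et al. (1989).

**Lemma 2** *Let $\mathcal D$ be a class of sets which picks out at most $M$ subsets from any $2k$ points, and let $\varepsilon\ge8/k$. The probability that some set in $\mathcal D$ of $\mu$-measure greater than $\varepsilon$ contains none of $k$ independent points with distribution $\mu$ is at most $2M\,2^{-k\varepsilon/2}$.*

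**Proof of Corollary 1.** We claim that for every $a\in\mathcal A$ there is $g\in\mathcal G$, possibly random, with

$$\mathbf E\int|a-g|\,d\mu\le c_6\frac{\log(nM)}n. \tag{17}$$

This is immediate in case (i) and for fixed design. In the remaining case let $k=\lfloor n/2\rfloor$, and apply Lemma 2 to the sets

$$\{x:\lfloor na(x)\rfloor\ne\lfloor nb(x)\rfloor\}\qquad(b\in\mathcal A).$$

Let $g\in\mathcal G$ have the same rounded values as $a$ at $X_1,\dots,X_k$. The set belonging to $g$ contains none of these points, and $|a-g|\le1/n$ outside of it. Integration of the tail bound yields (17).

Now take $a_j\le m$ and $\delta_j$ as in (6). Terms with $\delta_j>1$ can be omitted. Choose $g_j$ for $a_j$ according to (17). Then $(g_j-m)_+\le|a_j-g_j|$ and

$$\Big(m-\max_j(g_j-\delta_j)_+\Big)_+\le m-\max_j(a_j-\delta_j)_++\sum_j|a_j-g_j| .$$

The algorithm is run on at least $n/2$ observations, which are independent of $\mathcal G$, and $L$ is at most a constant multiple of $\log(nM)$. Since $\delta_j\le1$, we obtain

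$$\mathbf E\,\Gamma\le c_7\Big(\int\Big(m-\max_j(a_j-\delta_j)_+\Big)d\mu+\frac{\log(nM)}n\sum_j\frac1{\delta_j}\Big). \tag{18}$$

Apply Theorem 1 conditionally on $\mathcal G$, and take the infimum. $\square$

### 5.3 A hypercube from the optimality conditions

The expression minimized in (8) is a continuous function of $(1/\delta_1,\dots,1/\delta_N)\in[0,\infty)^N$ and tends to infinity with this vector. So the minimum is attained. Fix a minimizer $\delta$ for each $\tau>0$, and let

$$P(\tau)=\tau\sum_j\frac1{\delta_j}$$

be its penalty. Using this minimizer at $2\tau$ shows

$$V_{\mathbf a}(2\tau)\le V_{\mathbf a}(\tau)+P(\tau). \tag{19}$$

**Lemma 3** *For every $\tau>0$ and every sample size $n\ge1$,*

$$P(\tau)\le16\max\Big\{1,\frac{2\sqrt{n\tau}}\sigma\Big\}\,R_n\big(\mathcal K(\mathbf a,\tau)\big).$$

**Proof.** Write $P=P(\tau)$. We may assume $P>0$, and we discard all $j$ with $\delta_j=\infty$. Put $b_j=a_j-\delta_j$ and

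$$\gamma_j=\Big(b_j-\max_{i\ne j}(b_i)_+\Big)_+ .$$

The sets $A_j=\{\gamma_j>0\}$ are disjoint. Let $C_j$ be the set of points at which $f_\delta>0$ and $j$ is the smallest index with $b_j=f_\delta$. Define the function $\rho$ by $\rho=\delta_j$ on $C_j$ and $\rho=0$ on $\{f_\delta=0\}$.

*In the first step of the proof* we use the optimality of $\delta$. Doubling $\delta_j$ lowers $f_\delta$ by $\min\{\delta_j,\gamma_j\}$ and lowers the penalty by $\tau/(2\delta_j)$. Hence

$$\int\min\{\delta_j,\gamma_j\}\,d\mu\ge\frac\tau{2\delta_j}. \tag{21}$$

Halving $\delta_j$ does not lower $f_\delta$ anywhere and raises it by $\delta_j/2$ on $C_j$. It raises the penalty by $\tau/\delta_j$. Hence $\delta_j\mu(C_j)\le2\tau/\delta_j$, and summation gives

$$\int\rho\,d\mu\le2P. \tag{22}$$

*In the second step* we define the hypercube. Let $\theta=\min\{1,\sigma/(2\sqrt{n\tau})\}$. For a vector $\omega$ with components $\omega_j\in\{0,1\}$ put

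$$g_\omega=\max_j(b_j-\theta\omega_j\delta_j)_+\in\mathcal K(\mathbf a).$$

Then

$$f_\delta-\theta\rho\le g_\omega\le f_\delta. \tag{23}$$

By (22), $\int(f-g_\omega)d\mu\le\int(f-f_\delta)d\mu+2P\le2V_{\mathbf a}(\tau)$. So $g_\omega\in\mathcal K(\mathbf a,\tau)$. From now on $\omega$ is uniformly distributed, and $g_\omega$ is the regression function.

*In the third step* we show that neighbouring vertices are on average hard to distinguish. Let $H_{j,\omega}\ge0$ be the difference of the two functions obtained from $g_\omega$ by setting $\omega_j=0$ and $\omega_j=1$. It does not depend on $\omega_j$. We have $H_{j,\omega}\le\theta\delta_j$, and $H_{j,\omega}\le\theta\rho$ by (23). Hence

$$H_{j,\omega}^2/\delta_j\le\theta^2\rho .$$

If $\omega_j=0$ and $H_{j,\omega}(x)>0$, then $j$ is the unique index at which the maximum in $g_\omega(x)$ is attained. For given $\omega$ and $x$ there is at most one such $j$. Therefore

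$$\mathbf E_\omega\sum_j\frac{H_{j,\omega}^2}{\delta_j}=2\,\mathbf E_\omega\sum_jI_{\{\omega_j=0\}}\frac{H_{j,\omega}^2}{\delta_j}\le2\theta^2\rho .$$

The numbers $\pi_j=\tau/(\delta_jP)$ sum to one, and (22) yields

$$\sum_j\pi_j\,\mathbf E_\omega\int H_{j,\omega}^2\,d\mu\le4\theta^2\tau .$$

For both kinds of design, the Kullback–Leibler divergence between the distributions of the data at two neighbouring vertices is $n\int H_{j,\omega}^2d\mu/(2\sigma^2)$. Let $d_j$ be the total variation distance between the distributions of the data given $\omega_j=0$ and given $\omega_j=1$. The inequalities of Pinsker and Jensen give

$$\sum_j\pi_jd_j\le\frac{\sqrt n}{2\sigma}\sqrt{4\theta^2\tau}\le\frac12. \tag{24}$$

*In the last step* we reduce estimation to testing. Put $\kappa_j=\min\{\theta\delta_j,\gamma_j\}$. By (21),

$$\int_{A_j}\kappa_j\,d\mu\ge\frac{\theta\tau}{2\delta_j}.$$

On $A_j$ we have $g_\omega=f_\delta$ if $\omega_j=0$, and $g_\omega\le f_\delta-\kappa_j$ if $\omega_j=1$, whatever the other components of $\omega$ are. For an estimate $\hat m$ let

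$$S_j=\int_{A_j}\min\{(f_\delta-\hat m)_+,\kappa_j\}\,d\mu .$$

Then $\int_{A_j}|\hat m-g_\omega|d\mu$ is at least $S_j$ if $\omega_j=0$, and at least $\int_{A_j}\kappa_jd\mu-S_j$ if $\omega_j=1$. Consider the test which decides for $\omega_j=1$ if $S_j\ge\frac12\int_{A_j}\kappa_jd\mu$. Whenever it errs, the error of $\hat m$ on $A_j$ is at least $\theta\tau/(4\delta_j)$. It errs with probability at least $(1-d_j)/2$. Since the $A_j$ are disjoint, (24) implies

$$\mathbf E\int|\hat m-g_\omega|\,d\mu\ge\frac{\theta P}8\sum_j\pi_j(1-d_j)\ge\frac{\theta P}{16}. \qquad\square$$

### 5.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** As in (7), $V_{\mathbf a}(s)\le2\sqrt{Ns}$ for all $s>0$. Iterating (19) gives, for every $k\ge1$,

$$V_{\mathbf a}(\tau)\le2\sqrt{N\tau2^{-k}}+\sum_{i=1}^kP(2^{-i}\tau). \tag{25}$$

For $k=\lceil\log_2(4n^2N)\rceil$ the first term is at most $1/n$. Since $V_{\mathbf a}$ is nondecreasing, $\mathcal K(\mathbf a,2^{-i}\tau)\subseteq\mathcal K(\mathbf a,\tau)$. So Lemma 3 bounds the sum by

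$$16\,R_n\big(\mathcal K(\mathbf a,\tau)\big)\sum_{i=1}^k\Big(1+\frac{2\sqrt{n\tau}}\sigma\,2^{-i/2}\Big).$$

Finally, $2\sum_{i\ge1}2^{-i/2}\le5$. $\square$

**Proof of Theorem 3.** Put $\tau=\min\{1,\log(nM)/n\}$. By Corollary 1 it suffices to bound $V_m(\tau)$ for $m\in\mathcal K$. Choose $\mathbf a$ for $m$ and $\varepsilon$ as in Definition 2. Then

$$V_m(\tau)\le\varepsilon+V_{\mathbf a}(\tau),\qquad\mathcal K(\mathbf a,s)\subseteq\mathcal K\quad(s>0).$$

For (a) take $\varepsilon=1/n$ and at most $N$ terms, and apply Theorem 2.

For (b) let $0<s\le1$, and apply Lemma 3 with sample size $\lceil1/s\rceil$. This gives $P(s)\le16\max\{1,3/\sigma\}As^\alpha$. Letting $k\to\infty$ in (25), we get

$$V_{\mathbf a}(\tau)\le16\max\Big\{1,\frac3\sigma\Big\}\frac{A\tau^\alpha}{2^\alpha-1}.$$

The right-hand side does not depend on $\mathbf a$, so we can let $\varepsilon\to0$. $\square$

### 5.5 Proof of Theorem 4

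We condition on $\mathcal G$. As in the definition of $\tilde m_n$, we write $n\ge2$ for the number of observations used by the algorithm. For $u\in D$ put

$$U(u)=\frac1n\sum_{t=1}^n\mathbf E\int\big(m-q_t(\cdot,u)\big)_+d\mu,\qquad O(u)=\frac1n\sum_{t=1}^n\mathbf E\int\big(q_t(\cdot,u)-m\big)_+d\mu .$$

The pair $(X_t,u_t)$ is independent of the weights $w_{e,t}$. So Lemma 1 yields

$$\sum_{u\in D}U(u)\le|D|\,\Gamma,\qquad\sum_{u\in D}u\,O(u)\le\sum_{u\in D}u\,U(u)+\frac{|D|}n\le|D|\Big(\Gamma+\frac1n\Big). \tag{26}$$

Fix $t$, the weights and $x$, and write $q(u)=q_t(x,u)$. This is a nonincreasing function of $u$. We consider probabilities with respect to the random selection only.

If $q(1)>0$, the $e$ with $h_e(x)\ge q(1)$ have total mass $\sum\eta_ew_{e,t}\ge1$. Hence $\mathbf P\{\tilde m_n(x)<q(1)\}\le1/n$, which is trivially true also if $q(1)=0$. Therefore

$$\mathbf E\big(m(x)-\tilde m_n(x)\big)_+\le\big(m(x)-q(1)\big)_++\frac1n .$$

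The $e$ with $h_e(x)>q(u)$ have total mass less than $u$. Hence $\mathbf P\{\tilde m_n(x)>q(u)\}\le u\log n$. We distinguish the events

$$\{\tilde m_n(x)\le q(1)\},\qquad\{q(2u)<\tilde m_n(x)\le q(u)\}\ \ (u\in D,\ u\le1/2),\qquad\{\tilde m_n(x)>q(\min D)\},$$

and obtain

$$\mathbf E\big(\tilde m_n(x)-m(x)\big)_+\le2\log(n)\sum_{u\in D}u\,\big(q(u)-m(x)\big)_++\frac{\log n}n .$$

Integrate over $x$, average over $t$ and the data, and use (26). This bounds the risk by $c_8\log(n)^2(\Gamma+1/n)$. The assertion follows from (18). $\square$

### 5.6 Proof of Corollary 2

For an affine function $\ell$, the values $\lfloor nT(\ell(x_i))\rfloor$ are determined by which of the $n^2$ inequalities $\ell(x_i)\ge k/n$, $1\le i,k\le n$, hold. The sets $\{(x,s):\ell(x)\ge s\}$ have VC dimension at most $d+2$. So by Sauer's lemma there are at most $(n^2+1)^{d+2}$ possibilities (see Chapter 9 of Györfi et al. (2002)). One affine function for each possibility is found with $n^{O(d)}$ operations, by enumerating the faces of the corresponding arrangement of hyperplanes in $\mathbb R^{d+1}$.

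Truncation and rounding commute with minima. Hence $\mathcal A_r$ has size at most $M=(n^2+1)^{r(d+2)}$, and the bound on the running time follows.

Let $f=\max_{j\le N}f_j$ with $f_j\in\mathcal F_{1,r}$, and let $\varepsilon=\|f_+-m\|_\infty<\infty$. The functions $a_j=T\circ(f_j-\varepsilon)\in\mathcal A_r$ satisfy $a_j\le m$ and $m-\max_ja_j\le2\varepsilon$. As in (7), $V_m(\tau)\le2\varepsilon+2\sqrt{N\tau}$. So Corollary 1 implies (9).

If $f\le1$ on $\mathcal X$, then $f_+=\max_jT\circ f_j$. Lowering the terms amounts to changing the intercepts, or to replacing $f_j$ by zero. Hence $\mathcal K_{N,r}$ is admissible and $N_n(\mathcal K_{N,r})\le N$. The class contains all constants in $[0,1]$, so a comparison of two constants gives $R_n(\mathcal K_{N,r})\ge c_9/\sqrt n$. This absorbs the additive term in Theorem 3(a), and (10) follows. $\square$
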